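# Optimal Control by Noisy Traps at Finite Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A harmonic trap with fluctuating stiffness consumes power even at rest, which penalises slow protocols. For infinitely fast fluctuations, Cocconi, Alston and Bertrand found that the optimal duration vanishes above a critical noise strength. We locate this transition exactly without taking that limit, for a probe prepared in a steady state of finite variance. Let $P$ be the power consumed at rest. For transport over a distance $\lambda_T$, with any bounded, nonnegative, stationary fluctuating stiffness $k$, the instantaneous protocol is optimal if and only if $4P\ge\lambda_T^2\langle k^2\rangle$. This threshold does not converge to the earlier one as the switching time $\varepsilon$ tends to zero. For finite reversible Markov chains, the optimal duration is of order $\varepsilon$ between the two thresholds and of order $\varepsilon\ln(1/\varepsilon)$ at the earlier one. For an increase $\Delta$ of the mean stiffness, with fluctuations given by a finite reversible chain, the instantaneous protocol is optimal if and only if $4P\ge\Delta^2S_0$, where $S_0$ is the initial variance.

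## Introduction

How long should a control protocol last if it is to cost as little work as possible? For a Brownian probe in a deterministic harmonic trap, a longer protocol is always cheaper [1]. The answer changes when dissipation continues however slowly the system is driven. Linear-response theories then predict a finite optimal duration, both for randomly executed protocols [2] and for active matter [3].

Cocconi, Alston and Bertrand [4] recently studied a passive probe in a trap whose stiffness is a Markov chain. The steady dissipation of such traps is well understood [5–7]. They solved the two control problems of Ref. [1] to leading order in the fast-switching limit. For transport over a distance $\lambda_T$ they obtained the optimal duration

$$
T_{\rm fast}=\max\left\{0,\ |\lambda_T|\sqrt{\frac{m}{D\sigma_k^2\bar k}}-\frac{2m}{\bar k^3}\right\},\qquad m=\bar k^2+\sigma_k^2 . \tag{1}
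$$

Here $\bar k$ and $\sigma_k^2$ are the mean and variance of the stiffness, and $D$ is the diffusion coefficient. The duration (1) vanishes above

$$
\sigma_{k,\rm fast}^2=\frac{\bar k^2}{2}\left(\sqrt{1+\bar k\lambda_T^2/D}-1\right). \tag{2}
$$

For a stiffness increase $\Delta$, a partly numerical argument gave the threshold $\sigma_k=\Delta/2$. The fast-switching expansion requires the protocol to last many switching times, and this fails at the transition. The behaviour there was left open in Ref. [4].

In this paper we determine both thresholds at every switching rate, for a probe that starts in its steady state.

- **Transport.** Theorem 1 gives the optimal protocol and the exact threshold for any bounded, nonnegative, stationary fluctuating stiffness that confines the probe. No Markov property is needed.
- **Fast switching.** The exact threshold does not tend to (2), although (1) remains the limit of the optimal duration. For finite reversible chains, Theorem 2 describes the regime between the two thresholds.
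- **Stiffening.** Theorem 3 gives the exact threshold for finite reversible chains and shows that the optimal duration grows linearly from it.

Local optimality of the instantaneous protocol can be tested with the two-jump protocols that are optimal under rapid driving [8]. The main task is to exclude cheaper protocols of any duration and shape. For transport we do this by applying the bound of Ref. [1] to each stiffness history. Stiffening is harder, because the protocol itself changes the power drawn by the noise.

## Probe transport

The probe follows

$$
\dot x=-k(t)[x-\lambda(t)]+\sqrt{2D}\,\eta(t),
$$

with $D>0$ and unit Gaussian white noise $\eta$. Angular brackets denote the average over $\eta$ and $k$. We write $\bar k=\langle k\rangle$ and $m=\langle k^2\rangle$, and make the following assumption.

**(A)** The process $k(t)$, $t\in\mathbb R$, is stationary and independent of $\eta$. Its paths are right-continuous with left limits, lie in a bounded interval $[0,k_+]$, and are not almost surely constant. The probe is confined: $\int_0^\infty\langle e^{-2\int_0^\tau k}\rangle\,d\tau<\infty$.

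Every stationary irreducible finite Markov chain with nonnegative values, not all equal, satisfies (A).

A protocol is a deterministic function $\lambda\in L^2(0,T)$, with $\lambda=0$ for $t\le0$ and $\lambda=\lambda_T\neq0$ for $t\ge T$. Jumps are allowed. The work is that of Ref. [4],

$$
W=\int_0^T\Big[\dot\lambda\,k(\lambda-x)+\tfrac12\dot k\,(\lambda-x)^2\Big]dt. \tag{3}
$$

By Itô's formula, its mean is the change of energy plus the heat:

$$
\overline W=\Big[\tfrac12\langle k(x-\lambda)^2\rangle\Big]_0^T+\int_0^T\big[\langle k^2(x-\lambda)^2\rangle-D\bar k\big]dt. \tag{4}
$$

We take (4) as the definition when $k$ or $\lambda$ is too irregular for (3).

### Holding the trap at rest

For $\lambda\equiv0$, the stationary solution is $x_0(t)=\sqrt{2D}\int_{-\infty}^te^{-\int_s^tk}\eta(s)\,ds$. It absorbs the power

$$
P=\langle k^2x_0^2\rangle-D\bar k .
$$

This power is positive. To see this, let $\rho^2=\mathbb E_\eta[x_0^2]\ge D/k_+$, which obeys $\dot\rho=D/\rho-k\rho$. Stationarity of $\ln\rho$ gives $\langle D/\rho^2\rangle=\bar k$, and hence $P=\langle\dot\rho^2\rangle$. If $P$ vanished, then $\rho$ and $k=D/\rho^2$ would be constant in time, contrary to (A).

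Stationarity of $\rho^2$ also gives $\langle kx_0^2\rangle=D$. An intermittent trap with $k\in\{0,\kappa\}$ has $k^2=\kappa k$, so it consumes $P=D(\kappa-\bar k)$ at any switching rate.

Now start a protocol from this steady state, and put $\ell=\lambda/\lambda_T$. By linearity $x=x_0+\lambda_TX$, where $\dot X=k(\ell-X)$ and $X(0)=0$. Since $\mathbb E_\eta[x_0]=0$, the cross terms in (4) vanish:

$$
\overline W=PT+\lambda_T^2\,\mathcal E_T,\qquad 
\mathcal E_T=\Big\langle\tfrac12k(T)[1-X(T)]^2+\int_0^T\dot X^2dt\Big\rangle . \tag{5}
$$

Let $e(T)$ be the infimum of $\mathcal E_T$ over protocols, so that $e(0)=\bar k/2$. An optimal duration $T^*$ is a minimiser of $\overline W(T)=PT+\lambda_T^2e(T)$ over $T\ge0$.

### Optimal control

Measure time backwards from the end of the protocol, setting $\varphi(\tau)=\ell(T-\tau)$ and $\hat k_\tau=k(T-\tau)$. Inserting $X(t)=\int_0^te^{-\int_s^tk}k(s)\ell(s)\,ds$ into (5) gives

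$$
\mathcal E_T=\frac{\bar k}2-\int_0^Tf\varphi+\int_0^T\varphi\,Q_T\varphi,\qquad
(Q_T\varphi)(\tau)=m\varphi(\tau)-\int_0^TN(\tau,\tau')\varphi(\tau')\,d\tau'. \tag{6}
$$

The kernel $N$ is symmetric, and for $\tau\ge\tau'$

$$
\begin{aligned}
f(\tau)&=\big\langle\hat k_0\hat k_\tau e^{-\int_0^\tau\hat k}\big\rangle,\\
N(\tau,\tau')&=\tfrac12\big\langle\hat k_\tau\hat k_{\tau'}e^{-\int_{\tau'}^\tau\hat k}\,(2\hat k_{\tau'}-H_{\tau'})\big\rangle,\\
H_{\tau'}&=\hat k_0e^{-2\int_0^{\tau'}\hat k}+2\int_0^{\tau'}\hat k_s^2e^{-2\int_s^{\tau'}\hat k}ds .
\end{aligned}
$$

By stationarity, $f$ and $N$ do not depend on $T$. They are bounded because $0\le H\le k_+$. They are continuous because $k$ is almost surely continuous at each fixed time.

In the $L^2(0,T)$ norm, the identity $k\ell=\dot X+kX$ gives $\|k\ell\|\le(1+k_+T)\|\dot X\|$. Squaring and averaging shows that

$$
Q_T\ge\frac{m}{(1+k_+T)^2}. \tag{7}
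$$

There is therefore a unique minimiser $\varphi_T$, which solves

$$
m\varphi_T(\tau)-\int_0^TN(\tau,\tau')\varphi_T(\tau')\,d\tau'=\tfrac12f(\tau). \tag{8}
$$

After rescaling $[0,T]$ to $[0,1]$, the operator in (8) is norm-continuous in $T\ge0$ on $C[0,1]$. It is invertible by (7) and the Fredholm alternative. Thus $\varphi_T$ is a continuous function. Both $e(T)$ and the relative initial jump

$$
j(T)=\varphi_T(T)=\lambda(0^+)/\lambda_T
$$

are continuous in $T$, with $j(0)=1/2$.

The initial jump determines the value of additional time. The calculation is a variant of the classical differentiation of a Fredholm resolvent with respect to its interval [9]. Extend $\varphi_T$ by zero to $[0,T+h]$, which leaves (6) unchanged. The residual $r=f/2-Q_{T+h}\varphi_T$ vanishes on $[0,T]$ and equals $mj(T)+o(1)$ on $(T,T+h]$. Completing the square,

$$
e(T+h)-e(T)=-\int r\,Q_{T+h}^{-1}r .
$$

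We have $mQ^{-1}=1+NQ^{-1}$, with $\|Nr\|=O(h)$ and $\|Q^{-1}r\|=O(h^{1/2})$. The right derivative of $e$ is therefore $-mj^2$. Since this is continuous, $e$ is continuously differentiable and

$$
\overline W'(T)=P-\lambda_T^2\,m\,j(T)^2 . \tag{9}
$$

In particular, $\overline W'(0)=P-\lambda_T^2m/4$.

It remains to compare all durations with $T=0$. For each stiffness history, $\int_0^T\dot X^2dt\ge X(T)^2/T$. Minimising (5) over $X(T)$ history by history gives the average of the result of Ref. [1], namely $e(T)\ge\langle k/(2+kT)\rangle$. Hence

$$
\overline W(T)-\overline W(0)\ge T\left[P-\frac{\lambda_T^2}{4}\Big\langle\frac{2k^2}{2+kT}\Big\rangle\right]. \tag{10}
$$

For $T>0$, the average in (10) is strictly below $m$. Also $\overline W(T)\ge PT$, so a minimiser exists. Equations (9) and (10) prove the following.

**Theorem 1.** *Assume (A) and steady-state preparation. For each $T$ the optimal protocol is unique and is given by (8). An optimal duration exists, and*

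$$
T=0\ \text{ is optimal}\iff 4P\ge\lambda_T^2\langle k^2\rangle . \tag{11}
$$

*In that case no other duration is optimal. Otherwise every optimal duration satisfies $\langle 2k^2/(2+kT^*)\rangle>4P/\lambda_T^2$, and its protocol begins with a jump of size*

$$
|\lambda(0^+)|=\sqrt{P/\langle k^2\rangle},
$$

*independently of the distance.*

The derivation of (10) also applies to protocols of fixed duration that depend on the stiffness history. Monitoring the stiffness therefore cannot move the threshold.

For a finite chain the kernels are explicit. Let $L$ be the generator acting on functions and $\pi$ the stationary law. Put $K={\rm diag}(k_i)$ and $(u,v)=\sum_i\pi_iu_iv_i$. The Feynman–Kac formula gives

$$
\begin{aligned}
f(\tau)&=(k,e^{\tau(L-K)}k),\\
N(\tau,\tau')&=\tfrac12\big(k,e^{(\tau-\tau')(L-K)}K[2k-h(\tau')]\big),\\
h(\tau')&=e^{\tau'(L-2K)}k+2\int_0^{\tau'}e^{s(L-2K)}k^2\,ds .
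\end{aligned} \tag{12}
$$

As $T\to0$, Eq. (8) gives first $\varphi_T=\frac12+O(T)$ and then

$$
2mj(T)=m-\big[\tfrac12\langle k^3\rangle+\mathcal D\big]T+O(T^2),\qquad \mathcal D=-(k,Lk)\ge0 .
$$

Set $\theta=2\sqrt{mP}/|\lambda_T|$, so that the threshold (11) is $\theta=m$. By (9), a positive optimal duration satisfies $2m|j(T^*)|=\theta$. Fix the chain and let $\theta\uparrow m$. Theorem 1 forces $T^*\to0$, and so

$$
T^*=\frac{m-\theta}{\frac12\langle k^3\rangle+\mathcal D}+O\big((m-\theta)^2\big). \tag{13}
$$

The transition is continuous, and its slope depends on the switching rates through $\mathcal D$.

If the end-point constraint $\langle x(T)\rangle=\lambda_T$ is imposed, then $\langle X(T)\rangle=1$, and (5) gives $\overline W\ge PT+\lambda_T^2/T$. The absence of a zero-duration transition in this case, found in Ref. [4], thus holds for every process satisfying (A).

### Fast but finite switching

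Fix $D$, $\lambda_T$ and an irreducible finite chain satisfying (A), and replace $L$ by $L/\varepsilon$. Let $C(s)=(k,e^{sL}k)$ be the unscaled stiffness correlation function. It is nonnegative, with $C(0)=m$ and $C(\infty)=\bar k^2$.

We first expand the power. By the definition of $x_0$, we have $P=D(1,h_\infty)-D\bar k$, where $h_\infty$ is the long-time limit of $h$ in (12). This vector lies in $[0,k_+]$ and solves $Lh_\infty=2\varepsilon(Kh_\infty-k^2)$. It is therefore constant up to $O(\varepsilon)$, and $(k,h_\infty)=m$. It follows that

$$
P=\frac{D\sigma_k^2}{\bar k}+O(\varepsilon),\qquad
\theta=\theta_0+O(\varepsilon),\qquad
\theta_0=\frac{2}{|\lambda_T|}\sqrt{\frac{mD\sigma_k^2}{\bar k}} . \tag{14}
$$

Since $PT^*\le\lambda_T^2\bar k/2$, it suffices to work on a fixed interval $[0,T_0]$. All estimates below are uniform on that interval, including at $T=0$.

Let $\Pi v=(1,v)1$ and $R_t=e^{tL/\varepsilon}-\Pi$. Then $R_t=O(e^{-\gamma_0t/\varepsilon})$ for some $\gamma_0>0$. For $U_t=e^{t(L/\varepsilon-\alpha K)}$ with $\alpha\in\{1,2\}$, Duhamel's formula gives

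$$
U_t-R_t=\Pi-\alpha\Pi K\int_0^t(U_s-R_s)\,ds+O(\varepsilon).
$$

Without the error term, the solution is $e^{-\alpha\bar kt}\Pi$. Grönwall's inequality therefore yields $U_t=e^{-\alpha\bar kt}\Pi+R_t+O(\varepsilon)$. Substitution in (12) gives

$$
\begin{aligned}
f(\tau)-f^0(\tau)&=C(\tau/\varepsilon)-\bar k^2+O(\varepsilon),\\
N(\tau,\tau')-N^0(\tau,\tau')&=O\big(\varepsilon+e^{-\gamma_0|\tau-\tau'|/\varepsilon}+e^{-\gamma_0\min(\tau,\tau')/\varepsilon}\big).
\end{aligned} \tag{15}
$$

Here $f^0$ and $N^0$ are obtained by replacing each $U_t$ with $e^{-\alpha\bar kt}\Pi$. They are the kernels, in the sense of (6), of the functional used in Ref. [4]:

$$
\mathcal E_T^0=\frac{\bar k}{2}[1-u(T)]^2+\frac m{\bar k^2}\int_0^T\dot u^2dt,\qquad \dot u=\bar k(\ell-u),\quad u(0)=0 .
$$

Its operator $Q^0$ also satisfies (7). Its minimiser $\varphi^0$ has constant $\dot u$, and initial jump $j^0=\bar k^2/(2m+\bar k^3T)$.

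By (7) and (8), $\varphi_T$ is uniformly bounded. By (15), the right side of

$$
Q^0(\varphi_T-\varphi^0)=\tfrac12(f-f^0)+(N-N^0)\varphi_T
$$

then has $L^1$ norm $O(\varepsilon)$. The operator $(Q^0)^{-1}=m^{-1}[1+(Q^0)^{-1}N^0]$ is bounded on $L^1$, because $N^0$ maps $L^1$ boundedly to $L^2$. Hence $\|\varphi_T-\varphi^0\|_1=O(\varepsilon)$.

Now evaluate (8) at $\tau=T$, where $\int_0^T|N-N^0|(T,\tau')\,d\tau'=O(\varepsilon)$. We obtain

$$
2mj(T)=G(T)+O(\varepsilon),\qquad
G(T)=\frac{2m\bar k^2}{2m+\bar k^3T}+C(T/\varepsilon)-\bar k^2 . \tag{16}
$$

The term $C(T/\varepsilon)-\bar k^2$ is lost if $\varepsilon\to0$ is taken first, but it is of order one when $T\sim\varepsilon$. Its integral is $O(\varepsilon)$. By (9), $\overline W(T)$ therefore converges uniformly on $[0,T_0]$ to its leading-order form, which is strictly convex with minimiser (1). Thus $T^*\to T_{\rm fast}$.

Suppose now that the chain is reversible. Then $C(s)-\bar k^2$ is a positive combination of decaying exponentials. Let $\gamma$ be the smallest decay rate present. The function $G$ decreases from $m$ to $0$. On $[0,T_0]$, both $G$ and $-G'$ are bounded below by a positive constant independent of $\varepsilon$.

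If $\theta_0>m$, Theorem 1 gives $T^*=0$ for small $\varepsilon$. If $\theta_0<m$, it gives $T^*>0$, and then $G(T^*)=\theta_0+O(\varepsilon)$. Taking $T_0$ large enough, $T^*$ lies within $O(\varepsilon)$ of the unique root of $G=\theta_0$. There are three cases.

- If $\theta_0<\bar k^2$, the root is exponentially close to $T_{\rm fast}>0$.
- If $\theta_0=\bar k^2$, the root $\varepsilon s$ solves $C(s)-\bar k^2=\bar k^5\varepsilon s/(2m+\bar k^3\varepsilon s)$. This forces $s\to\infty$ and $\varepsilon s\to0$. Taking logarithms gives $\gamma s=\ln(1/\varepsilon)-\ln s+O(1)$.
- If $\bar k^2<\theta_0<m$, then $C(T^*/\varepsilon)\ge\theta_0-O(\varepsilon)$, so $T^*/\varepsilon$ is bounded. It follows that $C(T^*/\varepsilon)=\theta_0+O(\varepsilon)$, which can be inverted because $C'<0$.

**Theorem 2.** *Take an irreducible reversible finite chain satisfying (A), with generator $L/\varepsilon$, and steady-state preparation. As $\varepsilon\to0$ with the other parameters fixed, every optimal duration satisfies*

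$$
T^*=\begin{cases}
T_{\rm fast}+O(\varepsilon), & \theta_0<\bar k^2,\\[2pt]
\dfrac\varepsilon\gamma\Big[\ln\dfrac1\varepsilon-\ln\ln\dfrac1\varepsilon+O(1)\Big], & \theta_0=\bar k^2,\\[6pt]
\varepsilon\,C^{-1}(\theta_0)+O(\varepsilon^2), & \bar k^2<\theta_0<m,\\[2pt]
0, & \theta_0>m,
\end{cases}
$$

*where $C^{-1}$ is the inverse function of $C$.*

The condition $\theta_0=\bar k^2$ is exactly (2). That variance therefore marks a crossover to durations comparable with the switching time, where the work saved is $O(\varepsilon)$. The limit of the true threshold is $\theta_0=m$, or

$$
\sigma_{k,c}^2=\frac{\bar k^3\lambda_T^2}{4D-\bar k\lambda_T^2}\qquad(\bar k\lambda_T^2<4D).
$$

For $D=\bar k=\lambda_T=1$ this is $1/3$, whereas (2) gives $0.207$. If $\bar k\lambda_T^2\ge4D$, then $\theta_0<m$ at every variance. Each fixed chain then has $T^*>0$ once it switches fast enough.

The symmetric intermittent trap shows the difference clearly. It has $P=D\kappa/2$ and $m=\kappa^2/2$. At every switching rate, the instantaneous protocol is optimal exactly when $\kappa\lambda_T^2\le4D$. Equation (2) would give $\kappa\lambda_T^2\le16D$.

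Irreversible chains can also produce first-order transitions. Suppose that $C(s_1)<C(s_2)$ for some $s_1<s_2$. An example is a one-way cycle on three states with unit rates, for which $C=\bar k^2+\sigma_k^2e^{-3s/2}\cos(\sqrt3s/2)$. Then for every small $\varepsilon$ there is a distance at which two optimal durations coexist.

Indeed, if $T^*$ were always unique, it would be continuous in $\lambda_T$. It vanishes at short distances and is close to $T_{\rm fast}>0$ at a fixed long one. It would therefore take every value in an interval $(0,T_1)$ independent of $\varepsilon$. The function $e$ would have a supporting line at each point of that interval, so $j^2$ would be nonincreasing there. This contradicts $2mj(\varepsilon s)=C(s)+O(\varepsilon)$.

### Extension to correlated probe noise

Let $k$ be an irreducible finite chain satisfying (A). Let $\eta$ be a centred stationary Gaussian process, independent of $k$, with exponentially decaying correlations. Prepare the probe in the joint steady state.

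The splitting $x=x_0+\lambda_TX$ still holds, with the same $X$ and with $\mathbb E_\eta[x_0]=0$. Substitution in (3) gives (5), with $P$ replaced by $P_{\rm corr}=\frac12\langle(Lk)x_0^2\rangle$. Theorem 1 therefore applies whenever $P_{\rm corr}>0$.

For the intermittent trap, stationarity of $\langle x_0^2\rangle$ and $\langle kx_0^2\rangle$ gives

$$
P_{\rm corr}=\sqrt{2D}\,\big\langle(\kappa-k)\,\mathbb E_\eta[x_0\eta]\big\rangle>0 .
$$

The transition thus survives correlated noise under steady-state preparation. The suppression reported in Ref. [4] concerns a different preparation, in which the probe starts at the trap centre, uncorrelated with the noise.

## Stiffening trap

The centre is now fixed, the noise is white, and

$$
\dot x=-[\lambda(t)+k(t)]x+\sqrt{2D}\,\eta(t).
$$

The mean stiffness goes from $\lambda_0$ to $\lambda_T=\lambda_0+\Delta$, with $\Delta>0$. The shift $a=\lambda-\lambda_0$ may be any deterministic function in $L^2(0,T)$, of either sign. We replace (A) by the following assumption.

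**(B)** The process $k$ is a stationary, irreducible, reversible finite chain, independent of $\eta$, with zero mean and positive variance. The self-adjoint matrix $B=L-2(\lambda_0+K)$ is negative definite.

The last condition says that the initial steady state has finite variance. The instantaneous stiffness may be negative. Reversibility concerns $k$ alone, and the joint process remains dissipative.

The conditional moments $w_i=\mathbb E[x^2\mid\text{state } i]$ obey $\dot w=(B-2a)w+2D$, starting from $w^0=2D(-B)^{-1}1$. The variance is $S=(1,w)$, and the power delivered by switching is $p=\frac12(Lk,w)$. Their initial values are $S_0$ and $P$.

The mean work is $\frac12\int S\,d\lambda+\int p\,dt$. After integration by parts, its excess over the cost $\Delta S_0/2$ of the instantaneous protocol is

$$
\Phi=\frac12\int_0^T(\Delta-a)\dot S\,dt+\int_0^Tp\,dt . \tag{17}
$$

This expression includes the end jumps and is defined for every $a\in L^2$. We set

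$$
\mu=\tfrac14\Delta^2S_0-P .
$$

### Reduction to noiseless traps

Let $g(t)=e^{-2\int_0^ta}$, with $g=1$ for $t\le0$. Then

$$
w(t)=2D\int_0^\infty e^{\tau B}1\,\frac{g(t)}{g(t-\tau)}\,d\tau . \tag{18}
$$

By the spectral theorem, $(1,e^{\tau B}1)=\sum_nc_ne^{-2\omega_n\tau}$ with $c_n,\omega_n>0$. Hence $S=\sum_n\nu_ny_n$, where $\nu_n=Dc_n/\omega_n$, $\sum_n\nu_n=S_0$, and

$$
\dot y_n=-2ay_n+2\omega_n(1-y_n),\qquad y_n(0)=1,\qquad y_n>0 . \tag{19}
$$

Each $y_n$ is the normalised variance in a noiseless trap of stiffness $\omega_n+a$.

Equation (18) also gives

$$
p(t)=\int_0^\infty q(\tau)\frac{g(t)}{g(t-\tau)}\,d\tau,\qquad q(\tau)=D(Lk,e^{\tau B}1).
$$

Put $z=\lambda_0+k$. Using $Lk=Bz+2z^2$, $B1=-2z$ and reversibility, we find

$$
q(\tau)=2D\big[(z^2,e^{\tau B}1)-(z,e^{\tau B}z)\big]
=D\sum_{i,j}\pi_i(e^{\tau B})_{ij}(k_i-k_j)^2\ \ge0 .
$$

In particular, $P=\int_0^\infty q\,d\tau>0$.

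For positive numbers $g$ and $g'$, with $\ln^+=\max(\ln,0)$,

$$
g/g'\ge\min(1,g)+\ln^+g-\ln^+g' .
$$

To check this, put $M=\max(g',1)$, so that $g/g'\ge g/M$. If $g\ge1$, use $g/M\ge1+\ln(g/M)$. If $g<1$, use $g/M\ge g(1-\ln M)\ge g-\ln M$.

Apply the inequality to $g(t)$ and $g(t-\tau)$, and integrate over $0\le t\le T$. The logarithms contribute $\int_{T-\tau}^T\ln^+g\,dt\ge0$. Integrating against $q\ge0$ then gives

$$
\int_0^Tp\,dt\ge PI,\qquad I=\int_0^T\min(1,g)\,dt .
$$

This limits how much switching power any protocol can avoid. Substituting in (17),

$$
\Phi\ge\sum_n\nu_n\Psi_n-\mu I,\qquad
\Psi_n=\frac12\int_0^T(\Delta-a)\dot y_n\,dt+\frac{\Delta^2}4I . \tag{20}
$$

### A lower bound for every protocol

We now show that $\Psi_n>0$ whenever $T>0$. Drop the index $n$. By (19),

$$
a=-\frac{\dot y}{2y}+\omega\Big(\frac1y-1\Big). \tag{21}
$$

Let $\phi(r)=r-1-\ln r$ and $\psi(y)=\frac\omega2\phi\big(y(1+\Delta/\omega)\big)\ge0$. Eliminating $a$ as in Ref. [1] gives

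$$
\Psi=\psi(y(T))-\psi(1)+\int_0^T\Big[\frac{\dot y^2}{4y}+\frac{\Delta^2}4\min(1,g)\Big]dt . \tag{22}
$$

We bound this by a Hamilton–Jacobi verification argument, in which the target $\Delta$ is replaced by a decreasing target $\delta$. Define

$$
Y=\min(y,1),\qquad b=\omega\Big(\frac1Y-1\Big)\ge0,\qquad \delta(t)=\Delta e^{-\int_0^tb}.
$$

Integrating (21) gives $g=y\,e^{-2\omega\int_0^t(1/y-1)}\ge Y\delta^2/\Delta^2$. The last quantity is at most one, so $\Delta^2\min(1,g)\ge Y\delta^2$. Also $\dot y^2/y\ge\dot Y^2/Y$ almost everywhere.

The function $\phi_+(r)=\phi(\max(r,1))$ is continuously differentiable, nondecreasing, and at most $\phi$. Therefore

$$
V(t)=\frac\omega2\,\phi_+\big(Y(1+\delta/\omega)\big)
$$

is absolutely continuous, with $V(0)=\psi(1)$ and $V(T)\le\psi(y(T))$. It follows that

$$
\Psi\ge\int_0^T\mathcal R\,dt,\qquad \mathcal R=\dot V+\frac{\dot Y^2}{4Y}+\frac{Y\delta^2}4 . \tag{23}
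$$

The argument of $\phi_+$ equals $(\omega+\delta)/(\omega+b)$. Where $b\ge\delta$, we have $\dot V=0$ and hence $\mathcal R>0$. Where $b<\delta$,

$$
\dot V=\frac{\delta-b}2\,\dot Y-\frac{b\delta}2\Big(Y-\frac\omega{\omega+\delta}\Big).
$$

Complete the square, and use $Yb=\omega b/(\omega+b)\le\omega\delta/(\omega+\delta)$:

$$
\begin{aligned}
\mathcal R&=\frac{[\dot Y+Y(\delta-b)]^2}{4Y}-\frac{Yb^2}4+\frac{b\,\omega\delta}{2(\omega+\delta)}\\
&\ge\frac{[\dot Y+Y(\delta-b)]^2}{4Y}+\frac{b\,\omega\delta}{4(\omega+\delta)} .
\end{aligned} \tag{24}
$$

This is positive if $b>0$. On the set where $b=0$, we have $Y=1$ and $\dot Y=0$ almost everywhere, so it equals $\delta^2/4$.

Thus $\Psi>0$. By (20), **if $\mu\le0$, every protocol of positive duration has $\Phi>0$.**

### Onset of finite-time control

For the converse we expand at small $T$. Write $w=gw^0+v$, so that

$$
\dot v=(B-2a)v+2D(1-g),\qquad v(0)=0 .
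$$

Equation (17) becomes

$$
\Phi=\int_0^Tg\big[S_0(a-\tfrac\Delta2)^2-\mu\big]dt+\frac12\int_0^T\big[(\Delta-a)(1,\dot v)+(Lk,v)\big]dt .
$$

Let $T\to0$ with $\beta=\|a-\Delta/2\|_2$ bounded, and put $\zeta=T+\beta\sqrt T$. Then $\|a\|_1=O(\zeta)$, and

$$
1-g=\Delta t+O(\beta\sqrt T+\zeta^2),\qquad v=O(T\zeta),
$$

$$
(1,\dot v)=2D\Delta t+O\big(\beta\sqrt T+\zeta^2+(1+|a|)T\zeta\big).
$$

The second term of $\Phi$ is therefore $\frac14D\Delta^2T^2+O\big(\sqrt T(\beta^2+T^2)\big)$. Hence

$$
\Phi=[1+o(1)]\Big(S_0\beta^2+\tfrac14D\Delta^2T^2\Big)-[1+o(1)]\,\mu T , \tag{25}
$$

uniformly for bounded $\beta$ and for $\Delta$ in compact subsets of $(0,\infty)$. If $\mu>0$, the midpoint protocol $a=\Delta/2$ has $\Phi<0$ for small $T$.

Finally, let $\Delta$ decrease to $\Delta_c=2\sqrt{P/S_0}$, so that $\mu\downarrow0$. We show that (25) applies to every protocol with $\Phi\le0$. Equations (20) and (22), together with $\psi_n\ge0$, give

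$$
PI+\sum_n\nu_n\int_0^T\frac{\dot y_n^2}{4y_n}\,dt\le\sum_n\nu_n\psi_n(1)=O(1).
$$

In particular $I=O(1)$, and (20) then gives $\Psi_n=O(\mu)$.

Fix one index $n$. The bound on $\int\dot y^2/y$ implies $|\sqrt{y(t)}-1|=O(\sqrt t)$. There is thus a fixed $t_0>0$ such that

$$
\tfrac12\le y\le2,\qquad b\le\Delta/4,\qquad \delta\ge\Delta/2\qquad\text{for } t\le t_1=\min(T,t_0).
$$

On this interval, (23) and (24) give $\int b\,dt=O(\mu)$ and $\|\dot Y+Y(\delta-b)\|_2^2=O(\mu)$. The second estimate implies

$$
b(t)/\omega\ge1-Y(t)\ge\Delta t/8-O(\sqrt{\mu t}).
$$

Integrating and using the first, we get $t_1^2=O(\mu+\sqrt\mu\,t_1^{3/2})$. Hence $t_1\to0$, which means $T\to0$. Equation (21) shows that $\beta$ stays bounded, as required.

These bounds also give a minimiser. Extend the shifts of a minimising sequence by zero. Along a subsequence, $T$ converges, $a$ converges weakly in $L^2$, and $w$ converges uniformly by (18). The integrand of (17) equals

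$$
(a-\Delta)[aS+(z,w)-D]+p ,
$$

which is a convex quadratic in $a$. So $\Phi$ is lower semicontinuous along the subsequence, and the limit is optimal.

Comparing any minimiser with the midpoint protocols in (25) gives $T^*=[1+o(1)]\,2\mu/(D\Delta^2)$. We have proved the following.

**Theorem 3.** *Assume (B), steady-state preparation and $\Delta>0$. Among all durations and all square-integrable protocols,*

$$
T=0\ \text{ is optimal}\iff 4P\ge\Delta^2S_0 .
$$

*In that case every protocol of positive duration costs strictly more. For $\Delta$ slightly above $\Delta_c=2\sqrt{P/S_0}$, an optimal protocol of finite positive duration exists. As $\Delta\downarrow\Delta_c$, every optimal duration satisfies*

$$
T^*=\frac{S_0}{D}\,\frac{\Delta-\Delta_c}{\Delta_c}\,[1+o(1)].
$$

As an example, let $k=\pm\sigma_k$ flip at rate $r$. Assumption (B) reads $\lambda_0>0$ and $0<\sigma_k^2<\lambda_0(\lambda_0+r)$. The identity $(k,Bw^0)=0$ gives $P/S_0=r\sigma_k^2/(\lambda_0+r)$. Within this range, the instantaneous protocol is optimal exactly when

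$$
\sigma_k\ge\frac{\lambda_T-\lambda_0}{2}\sqrt{1+\frac{\lambda_0}{r}} .
$$

Letting $r\to\infty$ recovers the value of Ref. [4]. In contrast to transport, the leading-order calculation gives the correct limiting threshold here.

## Conclusion

For a probe prepared in its steady state, the transition to instantaneous control is decided by steady-state quantities alone. The criterion is $4P\ge\lambda_T^2\langle k^2\rangle$ for transport under (A), and $4P\ge\Delta^2S_0$ for stiffening under (B). Both criteria hold at every switching rate and concern global optimality.

In transport, the fast-switching and short-duration limits of $\overline W'(T)$ do not commute. A very short protocol sees a frozen stiffness, so the force on the probe is correlated with the stiffness that sets its final energy. This raises the initial rate of saving from $\lambda_T^2\bar k^4/(4\langle k^2\rangle)$ to $\lambda_T^2\langle k^2\rangle/4$ and produces the intermediate regime of Theorem 2.

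Three cases are not settled here: softening, stiffening with an irreversible chain, and transport with a stiffness that changes sign, as in the OU² process [6]. Our global bounds do not cover them, so their thresholds may differ from the short-time prediction.
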